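# Bivariate Current Status Data: Asymptotic Normality of the MLE at Every Interior Point, for Smooth Finite-Rank Models with Boundary Inspections

Claude

*Autonomous unpublished manuscript*

We study the nonparametric maximum likelihood estimator (MLE) of a bivariate distribution function from current status data. We assume smooth positive densities of finite rank (polynomials, for example), and that inspections at the ends of the study period, and events outside it, have positive probability. We prove that the MLE is then asymptotically normal, without bias, at every fixed interior point. The exact order of its error is $n^{-1/3}(\log n)^{1/2}$. The local roughness of the MLE consistently estimates the norming constant, which gives pointwise confidence intervals free of nuisance parameters. The proof replaces the data in a strip by white noise and then moves the noise.

## 1. Introduction

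Wellner's paper [19] on monotone functions in Gaussian white noise ends with a problem on the plane, proposed as the canonical limiting problem for bivariate interval censoring. Two statistical questions lie behind it. What is the limit law of the bivariate MLE at a given point? Can one set a confidence interval there without estimating nuisance parameters, as likelihood ratios allow in one dimension [1, 19]?

We answer both questions for a class of bivariate current status models. The answer is unlike the univariate one. Signal and noise balance on rectangles of area $n^{-1/3}$, and such rectangles come in about $\log n$ dyadic shapes. Each shape contributes an error of order $n^{-1/3}$, and the sum is asymptotically normal.

The main difficulty is that the point is prescribed. The long rectangles reach across the whole domain, and integrated error bounds cannot exclude exceptional behavior at one point. We deal with this by proving that the error is nearly stationary under short translations, and by a Liouville theorem which removes the remaining bias.

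Section 2 reviews earlier work, and Section 3 states the results. Section 4 contains global estimates. Section 5 develops the white noise approximation, and Section 6 applies it to the local error process. The proof is completed in Section 7, and Section 8 lists some questions.

## 2. Bivariate interval censoring; some earlier results

In one dimension the current status MLE has a Chernoff limit at rate $n^{1/3}$; see [10]. In two dimensions, Song [15] proved a local minimax lower bound of order $n^{-1/3}$, and Gao and Wellner [8] bounded the Hellinger error by $O_p(n^{-1/3}\log n)$. Groeneboom [9] constructed a different estimator with pointwise error of order $n^{-1/3}$, and discussed the conjecture that the MLE has this rate too. These papers give no limit law for the MLE.

For the related least squares estimator on a lattice, Fang, Guntuboyina and Sen [7] proved the risk bound $Cn^{-2/3}\log n$. Pointwise normality of higher order spline estimators with a variation bound is studied in [18], through finite-dimensional working models. Normalizing the error of a shape-constrained estimator by a local feature of the estimator is an idea of Deng, Han and Zhang [5].

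Several of our tools are borrowed. Comparing two opposite deformations, so that first order costs cancel, is Pfister's [13] form of the Mermin–Wagner argument; a version for minimizers in a random environment appears in [4]. Obtaining normality by evaluating a multiscale sum at a random point goes back to Salem and Zygmund [14]. We use the strong approximations of [12], [17] and [3], and the sharpening of the first of these in Castelle's preprint [2]. That sharpening is stated in Section 5.1, and its exponent $3/2$ is needed in our proof.

## 3. The MLE at a fixed point

Let $Y\sim F_0$ on $\mathbb R^2$ be independent of $T\sim G$ on $[0,1]^2$. We observe $n$ independent copies $X_i$ of $X=(T,\Delta)$, where $\Delta_j=1\{Y_j\le T_j\}$. Nothing is lost by replacing $Y_j\le0$ by $0$ and $Y_j>1$ by $\infty$. Let $\mu_0$ be the resulting law on $\mathsf E=(\{0\}\cup(0,1]\cup\{\infty\})^2$. For a signed measure $\mu$ on $\mathsf E$ put
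$$p_\mu(t,\delta)=\mu\{y:\ 1\{y_j\le t_j\}=\delta_j,\ j=1,2\}.$$
The MLE $\hat\mu$ is any measurable choice of a probability measure maximizing $\ell(\mu)=\sum_i\log p_\mu(X_i)$. Write $p_0=p_{\mu_0}$, $\hat p=p_{\hat\mu}$ and $\hat F_n=\hat p(\cdot,(1,1))$.

With $\varepsilon_x$ denoting a point mass, we assume:

**(A1)** $\mu_0$ has a density $a$ with respect to $(\varepsilon_0+\mathrm{Leb}+\varepsilon_\infty)^{\otimes2}$, and $G$ has a density $g$ with respect to $\lambda=(\varepsilon_0+\mathrm{Leb}+\varepsilon_1)^{\otimes2}$. On each of the nine pieces of its domain, each density extends to a strictly positive $C^\infty$ function on the closure.

**(A2)** On $(0,1)^2$, each of $a$ and $g$ is a finite sum of products $\alpha(t_1)\beta(t_2)$ of functions in $C^\infty[0,1]$.

The design in (A1) arises when inspections falling outside the study period are held at its beginning or end. Condition (A2) allows polynomial densities, Farlie–Gumbel–Morgenstern laws with smooth margins, and finite mixtures of smooth product laws.

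Define the local roughness $S_n(t)$ by
$$S_n^2(t)=\min_{l\ \rm affine}\ n^{1/3}\int_{t+[0,n^{-1/6}]^2}(\hat F_n-l)^2 .$$

**THEOREM 3.1.** *Assume (A1) and (A2). For every $t^0\in(0,1)^2$ there are numbers $s_n$, and constants $0<c<C<\infty$, such that*
$$c\,n^{-1/3}\sqrt{\log n}\le s_n\le C\,n^{-1/3}\sqrt{\log n}$$
*for large $n$, and*
$$\frac{\hat F_n(t^0)-F_0(t^0)}{s_n}\to_d N(0,1),\qquad \frac{S_n(t^0)}{s_n}\to_p1 .$$

**COROLLARY 3.1.** *Under (A1) and (A2), at every $t^0\in(0,1)^2$ the interval $\hat F_n(t^0)\pm z_{\alpha/2}S_n(t^0)$, with $z_{\alpha/2}$ the upper normal quantile, covers $F_0(t^0)$ with probability tending to $1-\alpha$. Moreover $n^{1/3}|\hat F_n(t^0)-F_0(t^0)|\to_p\infty$.*

**Remark:** Condition (A1) excludes the absolutely continuous designs of [8] and [9]. We also do not show that $n^{1/3}s_n/\sqrt{\log n}$ converges. The confidence interval does not require this.

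## 4. Global estimates

Throughout, $n$ is large, $N=n^{1/3}$, and $L$ is the least power of $16$ exceeding $\log n$. Constants $c,C$ may depend on $F_0,G,t^0$. An event is *overwhelming* if its complement has probability $O(n^{-10})$. For random variables, $\|\xi\|_{(r)}=(E|\xi|^r)^{1/r}$.

Let $P$ be the law of $X$, and put
$$\mathbb Gf=\sum_if(X_i)-nPf,\qquad \|f\|^2=\sum_\delta\int f(t,\delta)^2\,d\lambda(t).$$
If $f(t,\delta)=\varpi_\delta([0,t])$ for signed measures $\varpi_\delta$, put $\|f\|_{V,I}=\sum_\delta|\varpi_\delta|(I\times[0,1])$ and $\|f\|_V=\|f\|_{V,[0,1]}$. The latter norm is submultiplicative. If $\varphi$ is $C^2$ on a compact interval containing the range of $f$, Taylor expansion of rectangular increments gives, for $I\subset(0,1]$,
$$\|\varphi(f)\|_V\le C(1+\|f\|_V)^2,\qquad \|\varphi(f)\|_{V,I}\le C(1+\|f\|_V)\|f\|_{V,I}. \tag{4.1}$$

It is sometimes convenient to *unfold* the design. We replace a coordinate equal to $0$ or $1$ by a uniform variable on $[-1,0]$ or $[1,2]$, and extend functions accordingly. Then $\lambda$ becomes Lebesgue measure on $[-1,2]^2$.

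Let $E^j_i$ average coordinate $j$ over the $2^i$ dyadic subintervals of $[-1,2]$, with $E^j_{-1}=0$. The projection on the tensor Haar functions of level at most $l$ is $\Pi_l=\sum_{i=0}^l(E^1_i-E^1_{i-1})E^2_{l-i}$, and
$$f-\Pi_lf=(1-E_l^1)f+\sum_{i=0}^l(E^1_i-E^1_{i-1})(1-E^2_{l-i})f .$$
Each term is bounded at $t$ by the $|\varpi_\delta|$-mass of a closed dyadic rectangle containing $t$, of a fixed shape and relative area at most $2^{1-l}$. Let $M_l$ be $n2^{-l}$ plus the largest number of observations in such a rectangle. Then
$$\sum_i|f-\Pi_lf|(X_i)+n\|f-\Pi_lf\|_{L_1}\le ClM_l\|f\|_V,\qquad \|f-\Pi_lf\|_\infty\le Cl\|f\|_\infty. \tag{4.2}$$

**LEMMA 4.1.** *There is a random variable $\Xi$ with $\|\Xi^2\|_{(1000)}\le CNL$ such that, for all $f$,*
$$|\mathbb Gf|\le\Xi\sqrt n\,\|f\|+\Xi^2\|f\|_V .$$
*This remains true if a random label with finitely many values is appended to $\Delta$.*

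**Proof.** We use soft thresholding, as in [6]. Take $2^{l_1}\asymp n^{3/4}$. By (4.2), $|\mathbb G(f-\Pi_{l_1}f)|\le CLM_{l_1}\|f\|_V$, and $\|M_{l_1}\|_{(1000)}\le Cn^{1/4}$.

There are $O((l+1)2^l)$ orthonormal Haar functions $e$ of level $l$, and for these $\sum_e|\langle f,e\rangle|\le C(l+1)2^{-l/2}\|f\|_V$. For $l\le l_1$, Bernstein's inequality shows that $\xi_e=n^{-1/2}\mathbb Ge$ satisfies $\Pr(|\xi_e|>x)\le2\exp\{-c\min(x^2,xn^{1/8})\}$.

Put $\tau_l=C_0\sqrt{(l-\log_2N)_+}$ and $\Xi_0^2=\sum_{l\le l_1}\sum_e(|\xi_e|-\tau_l)_+^2$. For large $C_0$, Minkowski's inequality gives
$$\|\Xi_0^2\|_{(1000)}\le C\sum_l(l+1)2^l4^{-(l-\log_2N)_+}\le CNL.$$
Finally,
$$|\mathbb G\Pi_{l_1}f|\le\sqrt n\,\Xi_0\|f\|+C\sqrt n\sum_l(l+1)\tau_l2^{-l/2}\|f\|_V\le\sqrt n\,\Xi_0\|f\|+CNL\|f\|_V.\qquad\square$$

Let $\mathcal M$ be the set of probability measures with $\|p_\mu-p_0\|_\infty\le n^{-1/8}$. By (A1), $p_\mu\ge c$ for $\mu\in\mathcal M$.

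**LEMMA 4.2.** *We have $n\|\hat p-p_0\|^2\le C\Xi^2$. On an overwhelming event $\Omega_0$, moreover, $\|\hat p-p_0\|_\infty\le n^{-1/7}$, the marginal distribution functions of $\hat\mu$ are within $n^{-1/5}$ of those of $\mu_0$, and for all $\mu,\mu'\in\mathcal M$, with $u=p_\mu-p_{\mu'}$,*
$$cn\|u\|^2-n^{-1/20}\le\sum_iu(X_i)^2\le Cn\|u\|^2+n^{-1/20}, \tag{4.3}$$
$$\ell(\hat\mu)-\ell(\mu)\ge cn\|p_\mu-\hat p\|^2-n^{-1/20}. \tag{4.4}$$

**Proof.** Let $r=\log\{(\hat p+p_0)/2p_0\}$. By concavity $\sum_ir(X_i)\ge0$. Also $Pr\le-c\|\hat p-p_0\|^2$, $\|r\|\le C\|\hat p-p_0\|$ and $\|r\|_V\le C$. Lemma 4.1 gives the first claim.

The event $\Xi^2\le n^{0.01}NL$ is overwhelming. Since $\hat p$ is monotone in each coordinate and $p_0$ is Lipschitz, an error $e$ at one point forces an error $e/2$ on an unfolded square of side $ce$. Thus $e^4\le C\|\hat p-p_0\|^2$. For a marginal the same argument gives $e^3\le C\|\hat p-p_0\|^2$. The uniform bounds follow.

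For (4.3), take $2^l\asymp n^{19/20}$. The squares of the Haar functions of level at most $l$ sum to at most $CLn^{19/20}$. By the matrix Chernoff inequality [16], their empirical Gram matrix has spectrum in $[cn,Cn]$. Also $M_l\le Cn^{1/20}$. Both statements fail with probability smaller than every power of $n^{-1}$. By (4.2), the remainder $u-\Pi_lu$ contributes at most $CL^2n^{1/20-1/8}$ to either squared norm. This proves (4.3).

Finally, (4.4) follows from (4.3), the first order condition at $\hat\mu$, and $-\log''\ge1$ on $(0,1]$. $\square$

We recall the Fenchel conditions [9]:
$$\Gamma(y)\equiv\sum_i\frac{p_{\varepsilon_y}(X_i)}{\hat p(X_i)}\le n,\quad\text{with equality for }\hat\mu\text{-almost every }y. \tag{4.5}$$
Points of equality will be called *contact points*.

**LEMMA 4.3.** *(i) If $\theta$ is smooth on the closure of each piece of $\mathsf E$, then $\|p_{\theta\mu}\|\le C\|\theta\|_{C^2}\|p_\mu\|$ for all signed $\mu$. The same holds for the supremum norm.*

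*(ii) For each fixed $\psi$ with $\|\psi\|<\infty$, $\langle\hat p-p_0,\psi\rangle=o_p(\sqrt L/N)$.*

**Proof.** The norm $\|p_\mu\|$ is equivalent to the norm of the distribution function of $\mu$ in $L_2((\varepsilon_0+\mathrm{Leb}+\varepsilon_1+\varepsilon_\infty)^{\otimes2})$. To prove (i), integrate by parts in each coordinate, piece by piece. The boundary terms are evaluations at $0$, $1$ and $\infty$, which this norm controls. Here the boundary inspections are essential.

For (ii), take $\theta$ as in (i) and let $f=p_{\theta\hat\mu}/\hat p-\hat\mu(\theta)$. By (4.5), $\sum_if(X_i)=0$. As $\|f\|_V\le C$ on $\Omega_0$, the empirical process indexed by quadrants gives $Pf=O_p(n^{-1/2})$. Since $\sum_\delta\hat pf=0$, part (i) yields
$$\sum_\delta\int(\hat p-p_0)\,p_{\theta\mu_0}\,\frac g{p_0}\,d\lambda=-Pf+o_p(\|\hat p-p_0\|)=o_p(\sqrt L/N).$$
The functions $p_{\theta\mu_0}$ are dense in the closed span of all the $p_\mu$. The function $N(\hat p-p_0)/\sqrt L$ lies in this span and has norm $O_p(1)$. This proves (ii). $\square$

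## 5. White noise in a strip

### 5.1. *The approximation.*

We treat vertical strips; horizontal strips are symmetric. By (A2), for $t_1\in(0,1)$ the density $f_0=gp_0$ of $X$ can be written as
$$f_0(t,\delta)=f_0(t_1^0,t_2,\delta)+\sum_ke_k(t_1)\beta_k(t_2,\delta).$$
Here the sum is finite, the $\beta_k$ are bounded, and the $e_k$ are smooth and vanish at $t_1^0$. For small $\epsilon>0$, rewrite this as
$$f_0=\Big[f_0(t_1^0,\cdot)-\epsilon\sum_k|\beta_k|\Big]+\sum_k\big[(\epsilon+e_k)\beta_k^++(\epsilon-e_k)\beta_k^-\big]. \tag{5.1}$$
For $|t_1-t_1^0|\le2\rho_0$, with $\rho_0$ small, this is a finite mixture of product densities whose first factors are smooth and strictly positive. Give each observation in this range a random label $\iota$ naming its mixture component. Give the other observations a dummy label.

Let $\rho_*=L^{-100}$, $\rho\in[\rho_*,\rho_0]$ and $I=[t_1^0-2\rho,t_1^0+2\rho)$. Let $\mathcal G$ be generated by all the labeled data except the exact values of those $T_{i1}$ which lie in $I$. Given $\mathcal G$, these values are independent, with laws $\pi_{\iota_i}$ having smooth positive densities on $I$. Put $\mathsf m(f)=E[\sum_if(X_i)\mid\mathcal G]$.

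Castelle [2] proved that independent uniform variables $U_i$ and independent Brownian bridges $B_i$ can be coupled so that, on an overwhelming event,
$$\max_{j\le n}\ \sup_x\Big|\sum_{i\le j}\big(1\{U_i\le x\}-x-B_i(x)\big)\Big|\le C(\log n)^{3/2}.$$
Apply this for each $(\delta,\iota)$, listing the observations in the strip by decreasing $T_{i2}$, and integrate against $\varpi$. On an overwhelming event we obtain, for all $f$,
$$\Big|\sum_if(X_i)-\mathsf m(f)-\zeta(f)\Big|\le CL^{3/2}\|f\|_{V,I}. \tag{5.2}$$
Given $\mathcal G$, the process $\zeta$ is a sum of independent $\pi_{\iota_i}$-Brownian bridges, the $i$th acting on $f(\cdot,T_{i2},\Delta_i,\iota_i)$. It is defined pathwise whenever $\|f\|_V<\infty$. By (4.1),
$$\|\log(p_\mu/p_{\mu'})\|_{V,I}\le C\rho\qquad(\mu,\mu'\in\mathcal M). \tag{5.3}$$
Thus the approximation error is small when the strip is narrow.

Taking conditional expectations shows that, on an overwhelming event, $\mathsf m(u^2)$ also satisfies the upper bound in (4.3), up to a constant factor. Let $\Omega$ be the event that this, (5.2) and $\Omega_0$ all hold.

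We also need a cruder global approximation. Covering $[0,1]$ by short intervals in (5.1) shows that $P$ is a finite mixture of product laws. The uniform empirical process on the square, scaled as $\mathbb G$, can be approximated by its Gaussian limit within $C(\log n)^2$ on an overwhelming event [17, 3]. Apply this to each component, and [12] to the numbers of observations in the components. We get a $P$-Brownian bridge $\mathbb B$ such that, on an overwhelming event,
$$|\mathbb Gf-\sqrt n\,\mathbb Bf|\le CL^2\|f\|_V\quad\text{for all }f. \tag{5.4}$$

### 5.2. *Lipschitz dependence on the noise.*

**PROPOSITION 5.1.** *There is a random function $\tilde p$ with $nE\|\hat p-\tilde p\|^2\le C\rho L^{3/2}$ such that, given $\mathcal G$, $\sqrt n\,\tilde p$ is a $C$-Lipschitz function of a standard Gaussian vector. The same holds without conditioning, with the bound $CL^2$.*

**Proof.** Fix the conditioning variables. Expand $\zeta$ in an orthonormal series, and truncate it so late that (5.2) still holds on an overwhelming event, again called $\Omega$. Let $\mathbf z$ be the finite vector of coefficients.

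For two outcomes in $\Omega$, put $r=\log(\hat p'/\hat p)$. Since $\sum_ir(X_i')\ge0$, (4.4), (5.2) and (5.3) give
$$cn\|\hat p'-\hat p\|^2-n^{-1/20}\le\sum_ir(X'_i)-\sum_ir(X_i)\le|\mathbf z'-\mathbf z|\,\mathsf m(r^2)^{1/2}+C\rho L^{3/2}.$$
Hence $\sqrt n\|\hat p'-\hat p\|\le C|\mathbf z'-\mathbf z|+C\epsilon_n$, where $\epsilon_n^2=\rho L^{3/2}$.

Draw an auxiliary i.i.d. sequence of outcomes from the conditional law restricted to $\Omega$. Retain each one whose $\mathbf z$ is at distance at least $\epsilon_n$ from those already retained. The retained vectors form a $2\epsilon_n$-net for the support, and on this net $\sqrt n\,\hat p$ is $C$-Lipschitz. Extend it by Kirszbraun's theorem, and truncate the resulting $\tilde p$ to $[0,1]$. Then $\sqrt n\|\hat p-\tilde p\|\le C\epsilon_n$ on $\Omega$. We adjoin the auxiliary sequence to $\mathcal G$; this changes no conditional law of the data.

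For the unconditional statement use (5.4) in place of (5.2), and fix the auxiliary sequence. $\square$

### 5.3. *Moving the estimator.*

**PROPOSITION 5.2.** *There is a constant $\kappa\ge1$ with the following property. For $|s|\le n^{-1/50}$ there is a second sample, having the same law as the first given $\mathcal G$, whose MLE $\hat p^s$ satisfies*
$$nE\big\|\{(\hat p^s-p_0)(\cdot+se_1)-(\hat p-p_0)\}\,1\{|t_1-t_1^0|\le\rho\}\big\|^2\le C\big(\rho^{-\kappa}NLs^2+\rho L^{3/2}\big).$$

**Proof.** In this proof $A\lesssim B$ means $A\le C\rho^{-C}B$. Let $\phi_s(x)=x+s\,\upsilon((x-t_1^0)/\rho)$, where $\upsilon$ is smooth, equals $1$ on $[-1,1]$, and is supported in $(-2,2)$. We let $\phi_s$ act on the first coordinate of $y$ or $t$.

*Step 1: the parameter.* Define
$$\theta_s=\frac{d(\phi_{s*}\mu_0)}{d\mu_0},\qquad \mu^{[s]}=\frac{\theta_s\mu}{\mu(\theta_s)},\qquad \mathcal T_s\mu=(\phi_s^{-1})_*\mu^{[s]} .$$
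Then $\mathcal T_s$ maps probability measures to probability measures and fixes $\mu_0$. With $z_s=p_{\mu^{[s]}}/p_{\mu_0^{[s]}}-1$ and $r_s=\log(1+z_s)$, we have
$$\log(p_{\mathcal T_s\mu}/p_0)=r_s\circ\phi_s.$$

Suppose $\|p_\mu-p_0\|_\infty\le n^{-1/7}$, and put $\nu=\mu-\mu_0$. Then
$$\mu^{[s]}-\mu_0^{[s]}=\frac{\theta_s\nu-\nu(\theta_s)\theta_s\mu_0}{1+\nu(\theta_s)}.$$
Lemma 4.3(i) therefore shows that $\mathcal T_s\mu\in\mathcal M$ and, for $j=0,1,2$,
$$\|\partial_s^jz_s\|\lesssim\|p_\nu\|,\qquad\|\partial_s^jz_s\|_\infty\lesssim n^{-1/7},\qquad\|\partial_s^jz_s\|_V\lesssim1, \tag{5.5}$$
$$\|p_{\mathcal T_s\mu}-p_0-p_\nu\circ\phi_s\|\lesssim|s|\,\|p_\nu\|. \tag{5.6}$$

*Step 2: the noise.* For each label let $J_s=d(\phi_{s*}\pi_\iota)/d\pi_\iota$, with $J_s=1$ outside the strip. Then $\mathsf m(f\circ\phi_s)=\mathsf m(J_sf)$, and likewise for $P$. In particular $P(J_sz_s)=0$.

The operator $O_sf=(f/\sqrt{J_s})\circ\phi_s$ is unitary on $L_2(\pi_\iota)$. Let $\mathsf R_s$ be reflection in $1^\perp$ followed by reflection in $(1+\sqrt{J_s})^\perp$. It sends $1$ to $\sqrt{J_s}$, and $\mathsf R_0$ is the identity. Thus $O_s\mathsf R_s$ is unitary and fixes the constants, so that $\zeta^s(f)\equiv\zeta(O_s\mathsf R_sf)$ has the same conditional law as $\zeta$. Pathwise,
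$$\zeta(f\circ\phi_s)=\zeta^s(A_sf),\qquad A_sf=\mathsf R_s^{-1}(\sqrt{J_s}\,f).$$
We take $A_s$ to be the identity outside the strip. On the strip it is a smooth multiplier plus a smooth kernel of finite rank in $t_1$. So $A_s$ and its first two derivatives in $s$ have operator norm $\lesssim1$, for both $\|\cdot\|$ and $\|\cdot\|_V$.

Generate the second sample from $(\mathcal G,\zeta^s)$ by the conditional law of the first sample given $(\mathcal G,\zeta)$. Let $\Omega^s$ be its counterpart of $\Omega$.

*Step 3: a second difference.* Put
$$\Psi_s(\mu,\zeta)=\mathsf m(J_sr_s)+\zeta(A_sr_s),\qquad\psi(s)=E\,1_\Omega\Psi_s(\hat\mu,\zeta).$$
On $\Omega\cap\Omega^s$, (5.2) and (5.3) give
$$\ell(\mathcal T_s\hat\mu^s)-\ell(\mu_0)=\Psi_s(\hat\mu^s,\zeta^s)+O(\rho L^{3/2}).$$
Now $(\hat\mu^s,\zeta^s)$ has the same conditional law as $(\hat\mu,\zeta)$, and $|\Psi_s(\hat\mu,\zeta)|\le n^2$ on $\Omega$. Hence (4.4) yields
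$$cnE\,1_{\Omega\cap\Omega^s}\|p_{\mathcal T_s\hat\mu^s}-\hat p\|^2\le\psi(0)-\psi(s)+C\rho L^{3/2}.$$
Add the same inequality for $-s$. In view of (5.6) and Lemma 4.2, it remains only to show that $|\psi''|\lesssim NL$.

By (5.5), $\partial_s^2\Psi_s(\hat\mu,\zeta)=\mathsf m(f_1)+\zeta(f_2)$, where $\|f_j\|\lesssim\|\hat p-p_0\|$ and $\|f_j\|_V\lesssim1$. Also
$$|Pf_1|=|\partial_s^2P\{J_s(r_s-z_s)\}|\lesssim\|\hat p-p_0\|^2 .$$
The bound of Lemma 4.1 holds for $\mathsf m-nP$, with $\Xi^2$ replaced by $E[\Xi^2\mid\mathcal G]$. By (5.2), $\zeta$ differs from $\mathbb G-(\mathsf m-nP)$ by at most $CL^{3/2}\|\cdot\|_V$. Therefore, on $\Omega$,
$$|\partial_s^2\Psi_s(\hat\mu,\zeta)|\lesssim\Xi^2+E[\Xi^2\mid\mathcal G]+L^{3/2},$$
and the right side has expectation $O(NL)$. $\square$

## 6. The local error process

### 6.1. *Scaling and thin rectangles.*

Put $b=n^{-1/6}L^{1/4}$ and $\sigma=L^{-3/4}$, so that $b^2=\sqrt L/N$ and $nb^6=L^{3/2}$. Define
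$$H(x,\delta)=b^{-2}(\hat p-p_0)(t^0+bx,\delta),\qquad h=H(\cdot,(1,1)),$$
$$k(x)=\sum_\delta(-1)^{\delta_1+\delta_2}\,\frac g{p_0}(t^0+bx,\delta)\,H(x,\delta).$$
We must find the limit law of $h(0)$. For functions of $x$, norms refer to Lebesgue measure in $x$; thus $E\|H\|^2\le Cb^{-2}$. From now on,
$$\nu=\partial_1\partial_2h=\mu^*-a(t^0+bx)\,dx,$$
where $\mu^*\ge0$ is the rescaled $\hat\mu$.

For $j=1,2$ and $\rho\in[\rho_*,\rho_0]$, let $\Sigma_{j,\rho}=\{x:|x_j|\le\rho/2b,\ |x|_\infty\le\rho_0/2b\}$. For $|s|\le1$, Proposition 5.2 gives a copy $H'$ of $H$ such that, on $\Sigma_{j,\rho}$,
$$E\|H'(\cdot+se_j)-H\|^2\le C(\rho^{-\kappa}s^2+\rho). \tag{6.1}$$

**LEMMA 6.1.** *On $\Sigma_{j,\rho}$ each of $H$ and $k$ has a decomposition $m+Z+u$, with*
$$E\|\partial_jm\|^2\le C\rho^{-\kappa},\qquad E\|u\|^2\le C\rho .$$
*For fixed $\psi$, $r$ and rectangle $R_0$, the term $Z$ satisfies*
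$$E\langle Z,\psi\rangle=0,\qquad\|\langle Z,\psi\rangle\|_{(r)}\le C_r\sigma\|\psi\|,\qquad E\sup_{R\subset R_0}\Big|\int_RZ\Big|\le C\sigma|R_0|^{1/2},$$
*where the supremum is over rectangles.*

**Proof.** Let $Z$ be the rescaled $\tilde p$ minus its conditional mean given $\mathcal G$. Its properties follow from Gaussian concentration and chaining.

Let $\bar m=E[H\mid\mathcal G]$. Then $E\|H-\bar m-Z\|^2\le C\rho$. By Jensen's inequality, (6.1) holds with both $H'$ and $H$ replaced by $\bar m$. Take $m$ to be the average of $\bar m(\cdot+se_j)$ over $0\le s\le\rho^{(\kappa+1)/2}$.

For $k$, multiply by its coefficients. These are bounded and have gradients $O(b)$, while $E\|m\|^2\le Cb^{-2}$. $\square$

We call this the $(j,\rho)$ decomposition. Put $\gamma=1/(\kappa+1)$, and define three indices:

- $i_0$ is the least $i$ with $2^{-i}\le L^{-100/\gamma}$, and $w_*=2^{-i_0}$;
- $i_1$ is the largest $i$ with $L^{-5/4}2^i\le\rho_*/4b$;
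- $i_2$ is the largest $i$ with $L^{-1/2}2^i\le\rho_0/20b$.

Then $i_2\asymp L$, while $i_0$ and $i_2-i_1$ are $O(\log L)$.

For an interval $I$ of length $w$, let $D_I(y)$ be the average of $h(\cdot,y)$ over the left half of $I$ minus its average over $I$. For $y<y'$, the difference $D_I(y)-D_I(y')$ is the $\nu$-integral over $I\times(y,y']$ of a function with values in $[0,1]$. Hence
$$|D_I(y')-D_I(y)|\le|\nu|(I\times[y,y']),\qquad D_I(y')\le D_I(y)+Cw(y'-y). \tag{6.2}$$
Let $d_I(y)$ be the average of $D_I$ over $[y,y+L^{-5/4}/w]$. It is a linear functional of $h$ of norm at most $L^{5/8}$.

**LEMMA 6.2.** *Let $I\subset[-3,3]$ and $|y|\le3$. For $2^{-i_2}\le w\le1$,*
$$\|D_I(y)\|_{(2)}\le C(L^{-1/2}+w^{2\gamma/3}). \tag{6.3}$$
*For $2^{-i_1}\le w\le w_*$ and $y\le y'\le y+1$,*
$$\|D_I(y')-d_I(y)\|_{(1)}\le CL^{-5/4},\qquad\|D_I(y')-d_I(y)\|_{(2)}\le CL^{-3/4}. \tag{6.4}$$
*For $w=2^{-i_2}$ and $x\in I$,*
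$$\|h(x,y)-\operatorname{avg}_Ih(\cdot,y)\|_{(2)}\le CL^{-1/2}. \tag{6.5}$$

**Proof.** Use the $(1,\rho)$ decomposition with $\rho=\max(\rho_*,\rho_0w^{2\gamma})$. Suppose $\psi$ is supported in a rectangle of width $3w$ in $\Sigma_{1,\rho}$, and integrates to zero on horizontal lines. Poincaré's inequality gives
$$\langle h,\psi\rangle=\langle Z,\psi\rangle+e,\qquad\|e\|_{(2)}\le C(w^\gamma+L^{-50})\|\psi\|. \tag{6.6}$$
Let $R$ have width $w$ and area $A$. Take a smooth product function $\Lambda\ge1_R$, supported in the tripled rectangle, with $\|\partial_1\partial_2\Lambda\|\le CA^{-1/2}$. Since $\mu^*\ge0$,
$$|\nu|(R)\le CA+\langle h,\partial_1\partial_2\Lambda\rangle. \tag{6.7}$$

Compare $D_I(y)$ with its average over $[y,y+A/w]$. By (6.2), (6.6) and (6.7),
$$\|D_I(y)\|_{(2)}\le C\{A+(\sigma+w^\gamma)A^{-1/2}\}.$$
The choice $A=(\sigma+w^\gamma)^{2/3}$ gives (6.3). The definition of $i_2$ keeps the rectangle inside the strip.

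If $w\le w_*$ and $A\ge L^{-5/4}$, taking expectations in (6.7) gives
$$E|\nu|(R)\le CA. \tag{6.8}$$
For $A=L^{-5/4}$, apply (6.7) also to a rectangle of area $L^{-1/2}$ containing $R$. This shows that $|\nu|(R)\le\xi+|e|$, with $\|\xi\|_{(4)}\le CL^{-1/2}$ and $\|e\|_{(2)}\le L^{-49}$. Interpolation between the first and fourth moments of $\min(|\nu|(R),\xi)$ now gives (6.4).

Finally, $\hat F_n$ is monotone and $F_0$ is Lipschitz. So $h(x,y)$ lies between the averages of $h(\cdot,y)$ over $I-w$ and $I+w$, up to an error $Cw/b\le CL^{-1/2}$. Thus (6.5) follows from (6.3). $\square$

### 6.2. *The Fenchel conditions.*

Call a rectangle *increasing* if its lower left and upper right corners are contact points. Call it *decreasing* if the other two corners are. For a rectangle $R$ in the $x$-plane, closed on the left and below and open on the other sides, put
$$W(R)=\frac1{NL}\sum_{T_i\in t^0+bR}\frac{(-1)^{\Delta_{i1}+\Delta_{i2}}}{p_0(X_i)} .$$

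**LEMMA 6.3.** *Let $R_0\ni0$ be a deterministic rectangle of bounded area, with sides at most $n^{1/8}$. Then $\sup_{R\subset R_0}|W(R)|=O_p(\sigma|R_0|^{1/2})$. Uniformly over increasing $R\subset R_0$,*
$$\int_Rk\le W(R)+o_p(1/L).$$
*The reverse inequality holds for decreasing $R$.*

**Proof.** The process $W$ is centered, and the first claim is the usual maximal inequality for rectangles.

If $R$ is increasing, (4.5) shows that the rectangular increment of $\Gamma$ over $t^0+bR$ is nonnegative. If $R$ is decreasing, it is nonpositive. This increment equals
$$NL\,W(R)-\sum_{T_i\in t^0+bR}f(X_i),\qquad f=(-1)^{\delta_1+\delta_2}(1/p_0-1/\hat p).$$

Write $B=t^0+bR_0$. Its sides are at most $n^{-1/25}$, so $\|f1_B\|_V\le Cn^{-1/25}$ on $\Omega_0$. Hence, uniformly in $R$,
$$\mathbb G(f1_{t^0+bR})=O_p(\sqrt n\,b\,n^{-1/25})=o_p(N).$$
Next,
$$nP(f1_{t^0+bR})=NL\int_Rk+O\big(n\|(\hat p-p_0)1_B\|^2\big).$$
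There are at least $cn^{1/50}$ disjoint translates $B+se_1$ with $|s|\le n^{-1/50}$. Averaging Proposition 5.2 over them, with $\rho=\rho_0$, gives
$$nE\|(\hat p-p_0)1_B\|^2\le C(n^{-1/50}NL+L^{3/2})=o(N).$$
Division by $NL$ completes the proof. $\square$

### 6.3. *The problem without noise.*

Since $\sigma\to0$, limits of $h$ solve a noiseless version of the problem on the plane in [19]. The next lemma shows that the solutions we meet are trivial.

**LEMMA 6.4.** *Let $m=v+u$ on $\mathbb R^2$, with $\nabla v\in L_2$ and $u\in L_2$. Suppose that $\mu=a_0+\partial_1\partial_2m$ is a nonnegative measure for a constant $a_0>0$, and that*
$$K(x,x')\equiv\int_{x_1}^{x_1'}\!\!\int_{x_2}^{x_2'}m\le0\qquad\text{for all }x,x'\in\operatorname{supp}\mu.$$
*Then $m=0$.*

**Proof.** We first show that $m\in L_2$. On distant unit lattice squares $B$, the norms of $\nabla v$ and $u$ are small. Testing $\mu$ against smooth functions shows that its support meets all four corner subsquares of $B$ of side $1/4$. So $B$ contains two rectangles of area at least $1/4$, with $\int m\le0$ on one and $\int m\ge0$ on the other. Poincaré's inequality then gives
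$$\|v\|_{L_2(B)}\le C(\|\nabla v\|_{L_2(B)}+\|u\|_{L_2(B)}).$$
Summing the squares, we find that $m\in L_2$.

Let $\chi(x)=\chi_0(x_1/q)\chi_0(x_2/q)$, where $\chi_0$ is smooth and $1_{[-1,1]}\le\chi_0\le1_{[-2,2]}$. Put
$$U(x)=\int K(x',x)\chi(x')\,dx'\Big/\int\chi .$$
Then $\partial_1\partial_2U=m$, and $\chi U$ integrates to zero along each horizontal or vertical line. On $[-2q,2q]^2$ we have $\|\partial_jU\|\le Cq\|m\|$ and $\|U\|\le Cq^2\|m\|$.

Since $K(x,x')=U(x)+U(x')-U(x_1,x_2')-U(x_1',x_2)$, integrating $K\le0$ against $(\chi\mu)^{\otimes2}$ gives
$$\mu(\chi)\int\chi U\,d\mu\le\int U\,d(\mu_1\otimes\mu_2), \tag{6.9}$$
where $\mu_1,\mu_2$ are the marginals of $\chi\mu$.

The constant $a_0$ contributes nothing to either integral. If $f(x_1)$ has zero mean with respect to $\chi$, then
$$|\mu_1(f)|=|\langle m,\partial_1\partial_2(\chi f)\rangle|\le Cq^{-1/2}\|m\|\,\|f'\|,$$
and similarly for $\mu_2$. Applied in both variables, this bounds the right side of (6.9) by $Cq^{-1}\|m\|^3$. On the left, $\mu(\chi)\asymp q^2$ and
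$$\int\chi U\,d\mu=\langle m,\partial_1\partial_2(\chi U)\rangle\ge\int\chi m^2-C\|m\|\,\|m1\{|x|_\infty\ge q\}\|.$$
Let $q\to\infty$. $\square$

Call a sequence of random functions *negligible* if its integrals over rectangles tend to zero in probability, uniformly over the rectangles in any fixed compact set. Integration by parts shows that multiplication by a smooth function of $t^0+bx$ preserves this property.

**PROPOSITION 6.1.** *The function $h$ is negligible. Consequently $|\nu|(R)\le C|R|+o_p(1)$ for each fixed rectangle $R$.*

**Proof.** Consider first the marginal error $h_1(x_1)=H(x,(1,1))+H(x,(1,0))$. Average its $(1,\rho_0)$ decomposition over $x_2$. The averaged terms satisfy $\|\bar m'\|^2+\|\bar u\|^2=O_p(b)$. Therefore $h_1-\bar m(0)$ is negligible, and the average of $h_1$ over $[0,\epsilon/b]$ is $\bar m(0)+O_p(\sqrt\epsilon)+o_p(1)$. By Lemma 4.3(ii) that average is $o_p(1)$. As $\epsilon$ is arbitrary, $h_1$ is negligible. So is the other marginal error. It follows that
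$$k=\omega(t^0+b\,\cdot)\,h+\text{negligible},\qquad\omega=g\sum_\delta1/p_0>0. \tag{6.10}$$

Let $\varphi_j$ be convolution in $x_j$ with a fixed smooth density of compact support, and write
$$h=v_n+(1-\varphi_1)h+\varphi_1(1-\varphi_2)h,\qquad v_n=\varphi_1\varphi_2h .$$
Use the $(1,\rho_0)$ and $(2,\rho_0)$ decompositions. On squares increasing to $\mathbb R^2$, the last two terms add up to $u_n$ plus a negligible function, with $\|u_n\|=O_p(1)$. Likewise $\nabla v_n$ is the sum of a term of norm $O_p(1)$ and a term tending to zero locally uniformly in probability.

Suppose $h$ is not negligible. Along a subsequence, choose outcomes on which some rectangle in a fixed compact set has $|\int_Rh|\ge\epsilon$. By a diagonal argument we may require that the above $O_p(1)$ quantities stay bounded on these outcomes. We may also require that all the negligible terms, and the terms $W$ and $o_p(1/L)$ of Lemma 6.3 on each fixed square, tend to zero.

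Let $c_n$ be the average of $v_n$ over $[0,1]^2$. By weak compactness, along a further subsequence the rectangle integrals of $h-c_n$ converge locally uniformly to those of some $m=v+u$, with $\nabla v,u\in L_2$. Then $\mu^*$ converges vaguely to $\mu=a(t^0)+\partial_1\partial_2m$. So every point of $\operatorname{supp}\mu$ is a limit of contact points.

As in the first paragraph of the proof of Lemma 6.4, $\operatorname{supp}\mu$ contains pairs of points in both strict orientations. Lemma 6.3 and (6.10) therefore bound $c_n$ from above and from below. Absorb a limit of $c_n$ into $m$. Lemma 6.3 now gives $K\le0$ on $(\operatorname{supp}\mu)^2$, and Lemma 6.4 gives $m=0$. This is a contradiction.

The last assertion follows from (6.7). $\square$

## 7. The central limit theorem

### 7.1. *The variance.*

Let $I_i(x)$ be the dyadic interval of length $2^{-i}$ containing $x$. Put
$$Q_1(x)=\sum_{i=i_0}^{i_1}d_{I_i(x)}(0)^2,\qquad v_1=EQ_1(0).$$
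Define $Q_2$ and $v_2$ by exchanging the coordinates. By Lemma 6.2, each term has expectation $O(1/L)$, so $v_j\le C$.

**LEMMA 7.1.** *Let $U$ be independent of the data, and uniform on either $[0,w_*]$ or $[0,L^{-1/4}]$. Then $E|Q_1(U)-v_1|\to0$, and the largest term of $Q_1(U)$ is $o_p(1)$.*

**Proof.** The second claim follows from (6.6), because each term $\langle Z,\psi\rangle$ has sixteenth moment at most $C(\sigma L^{5/8})^{16}=CL^{-2}$.

For the first claim we may drop the $O(\log L)$ terms with $i<2i_0$. Write $Q(x;f)$ for the remaining sum, computed from a function $f$ in place of $h$. The functionals $d_I(0)$ are mutually orthogonal. So, for a dyadic interval $J$ of length $w_*$,
$$\operatorname{avg}_{x\in J}Q(x;f)\le w_*L^{5/4}\|f\|^2. \tag{7.1}$$
By (7.1) and the unconditional form of Proposition 5.1, we may replace $h$ by a $C\sigma$-Lipschitz function $\tilde h$ of a Gaussian vector. The Gaussian Poincaré inequality gives
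$$\operatorname{Var}\sqrt{Q(x;\tilde h)}\le C\sigma^2L^{5/4}=CL^{-1/4}.$$
Hence $Q_1(x)-EQ_1(x)$ tends to zero in mean when $x=U$.

It remains to compare the expectations, using (6.1) with $\rho=\rho_*$. Shifts $|s|\le w_*$ change each $Ed_I(0)^2$ by $O(L^{-40})$, so $EQ_1$ is constant up to $o(1)$ on each $J$. Shifts $|s|\le1$, together with (7.1), show that its averages over different $J\subset[0,1]$ agree up to $o(1)$, because $w_*L^{5/4}\rho_*^{-\kappa}\to0$. $\square$

### 7.2. *The variance does not vanish.*

**LEMMA 7.2.** *We have $\liminf v_1>0$.*

**Proof.** Suppose $v_1\to0$ along a subsequence. Let $M\ge2$ be a constant, fixed in Step 3. For $i_2/3\le i\le2i_2/3$ put
$$w=2^{-i},\qquad r=ML^{-1/2}/w,\qquad R_0=[-w,2w]\times[-r,r].$$
Lemma 6.3 applies to $R_0$.

*Step 1: choice of a shape.* Let $m_j$ be the term $m$ in the $(j,\rho_0)$ decomposition of $k$, and put
$$\Theta_i=r^{-1}\int_{[-r,r]^2}(|\partial_1m_1|+|\partial_2m_2|).$$
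The Cauchy–Schwarz inequality on dyadic annuli, followed by Young's inequality for sequences, gives $\sum_iE\Theta_i^2\le C$. There are at least $cL$ values of $i$. By (6.4) we can therefore choose $i=i(n)$ so that
$$E\Theta_i^2\le C/L,\qquad ED_{[0,w]}(0)^2=o(1/L). \tag{7.2}$$

Let $c_n$ be the average of $m_2$ over $[0,r]\times[-r,r]$. We claim that
$$\sup_{R\subset R_0}\Big|\int_R(k-c_n)\Big|=O_p(1/L). \tag{7.3}$$
For $R=I\times J$, write $\mathsf A_q(f)=(qr)^{-1}\int_{[0,q]\times J}f$. The $(1,\rho_*)$ decomposition shows that, uniformly in $R$,
$$\int_R(k-c_n)=|I|\,r\,\mathsf A_{w_*}(k-c_n)+O_p(1/L).$$
For $w_*\le q\le r$ we have $qr\ge n^{1/20}$. So the terms $Z$ and $u$ of the $(j,\rho_0)$ decompositions contribute only $O_p(n^{-1/40})$ to $\mathsf A_q(k)$. Moreover
$$|\mathsf A_{w_*}(m_1)-\mathsf A_r(m_1)|+|\mathsf A_r(m_2-c_n)|\le C\Theta_i.$$
Since $|I|r\le3ML^{-1/2}$, (7.3) follows.

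*Step 2: a contiguous sample.* For the rest of this proof, measure $x_1$ in units of $w$ and $x_2$ in units of $L^{-1/2}/w$. Measure $h,k,c_n,\nu$ and $D=D_{[0,w]}(0)$ in units of $L^{-1/2}$, and $W$ in units of $1/L$. Then $R_0=[-1,2]\times[-M,M]$, and $D=o_p(1)$ by (7.2).

Fix $\tau>0$ and $\eta\in(0,1)$, and let
$$\psi=\eta^{-1}(1_{[0,1/2)}-1_{[1/2,1)})\otimes1_{[0,\eta)}.$$
Independently, with probability $\tau/(\eta N)$, move each observation in $[1/2,1)\times[0,\eta)$ having $\Delta=(1,1)$ to the left by $1/2$. This changes the density of one observation by a factor $1+O(1/N)$ on a set of probability $O(1/N)$. The new sample, marked by primes, is therefore contiguous to the old one. In particular $D'=o_p(1)$, the event $\Omega_0'$ has probability tending to one, and the inequalities of Lemma 6.3 hold for the new sample.

Of order $N$ observations are moved, and uniformly in $R$,
$$W'(R)=W(R)+\tau g(t^0)\int_R\psi+o_p(1). \tag{7.4}$$

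Let $\mathsf d=\sqrt n\|\hat p'-\hat p\|$. In the present units, $\|h'-h\|\le\mathsf d$ and $\|k'-k\|\le C\mathsf d$. By (4.4) and the optimality of $\hat p'$, the quantity $c\,\mathsf d^2-o(1)$ is at most the sum, over the moved observations, of the change in $\log(\hat p'/\hat p)$.

In the original coordinates the strip has width at most $n^{-1/5}$. By (4.1) and the marginal bound in Lemma 4.2, the change in $\log(\hat p'/\hat p)$, as a function of the starting position, has variation norm $O(n^{-1/5})$. Replacing the sum by an integral against the intensity of the moved points thus costs $O_p(\sqrt Nn^{-1/5})=o_p(1)$. Linearizing the logarithm, we obtain
$$c\,\mathsf d^2\le\tau g(t^0)\langle h'-h,\psi\rangle+o_p(1)(1+\mathsf d). \tag{7.5}$$

*Step 3: the estimator must respond.* Consider the three boxes
$$[-1,0]\times[M/2,M],\qquad[\tfrac14,\tfrac34]\times[-M,-M/2],\qquad[1,2]\times[M/2,M].$$
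Each supports a smooth product function $\Lambda\ge0$ with $\int\Lambda\ge cM$ and $\|\partial_1\partial_2\Lambda\|\le CM^{-1/2}$. By (6.6), $E\langle h,\partial_1\partial_2\Lambda\rangle^2\le C/M$. We can thus fix $M$, independently of $i$, so that with probability at least $0.9$ the condition $\mathsf d\le1$ forces each box to contain a contact point of the new sample.

The first two of these points span a decreasing rectangle $R_-$ with $\int_{R_-}\psi\ge1/4$. The last two span an increasing rectangle $R_+$ with $\int_{R_+}\psi\le-1/4$. If $\mathsf d\le1$, then Lemma 6.3, (7.3) and (7.4) give
$$c_n|R_-|\ge c\tau-\xi-o_p(1),\qquad c_n|R_+|\le-c\tau+\xi+o_p(1).$$
Here $\xi=O_p(1)$ depends on neither $\tau$ nor $\eta$. The two inequalities are incompatible when $c\tau>\xi+1$. So we can fix $\tau$, independently of $\eta$, such that $\Pr(\mathsf d>1)\ge0.8$ for large $n$.

By (7.5), $\langle h'-h,\psi\rangle\ge c/\tau$ with probability at least $0.7$. The two parts of (6.2) give
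$$D'\ge\langle h',\psi\rangle-C\eta\ge D+\langle h'-h,\psi\rangle-C\eta-|\nu|([0,1]\times[0,\eta]).$$
By (6.8) the last term has expectation at most $C\eta$. For small $\eta$ it follows that $D'-D\ge c/2\tau$ with probability at least $1/2$. But $D$ and $D'$ are both $o_p(1)$. $\square$

### 7.3. *Proof of Theorem 3.1.*

Put $v=v_1+v_2$ and $s_n=b^2\sqrt v$. Since $v\asymp1$, $s_n$ has the stated order.

*An expansion.* Let $x\in[0,w_*]^2$. Take intervals $I_i\ni x_1$ and $J_i\ni x_2$ of length $2^{-i}$, $i\ge0$, each being a half of its predecessor. For fixed $r$,
$$h(x)=\operatorname{avg}_{I_r\times J_r}h+\{h(x)-\operatorname{avg}_{I_r}h(\cdot,x_2)\}+\{h(x)-\operatorname{avg}_{J_r}h(x_1,\cdot)\}+e,$$
where $|e|\le|\nu|(I_r\times J_r)$. By Proposition 6.1, the first term is $o_p(1)$ and $|e|\le C4^{-r}+o_p(1)$.

The first expression in braces is $\sum_{r\le i<i_2}\pm D_{I_i}(x_2)$ plus the term in (6.5). The sign is $+$ when $I_{i+1}$ is the left half of $I_i$. By (6.3), the terms with $i\notin[i_0,i_1]$ have total $L_2$ norm $O(2^{-2\gamma r/3}+L^{-1/2}\log L)$. By (6.4), replacing the other terms by $d_{I_i}(x_2)$, or by $d_{I_i}(0)$, costs $O(L^{-1/4})$ in mean. The second expression in braces is treated in the same way.

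Letting $n$ and then $r$ tend to infinity, we conclude that
$$h(x)=\sum_{i=i_0}^{i_1}(\pm d_{I_i}\pm d^{\,\top}_{J_i})+o_p(1). \tag{7.6}$$
Here $d^{\,\top}$ is $d$ with the coordinates exchanged. Either choice of argument for $d$ is allowed, and the probability bounds are uniform in $x$ and the intervals.

*Passing to a random point.* First use (7.6) with $I_i=[x_1,x_1+2^{-i})$ and $J_i=[x_2,x_2+2^{-i})$. It gives $h(x)=\langle h,\Psi(\cdot-x)\rangle+o_p(1)$ for a kernel $\Psi$ with $\|\Psi\|\le L^2$. By the choice of $i_1$, all these translates are supported in $\Sigma_{1,\rho_*}\cap\Sigma_{2,\rho_*}$.

Apply (6.1) with $\rho=\rho_*$ and $|s|\le w_*$, once in each direction. Its right side is $O(L^{-100})$. So the Prokhorov distance between the laws of $h(x)$ and $h(0)$ tends to zero, uniformly in $x\in[0,w_*]^2$. It is therefore enough to prove the limit theorem for $h(U)$, where $U$ is uniform on this square and independent of the data.

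*The martingale.* Now use (7.6) with the dyadic intervals containing $U_1$ and $U_2$, and with argument $0$. The signs are the successive binary digits of $U_1$ and $U_2$. Each coefficient depends only on the data and on earlier digits of the same coordinate.

Reveal first the data, then the digits of $U_1$, and then those of $U_2$. The sum is a martingale whose increments have predictable absolute values. By Lemma 7.1, its largest increment is $o_p(1)$, and its sum of squares is $Q_1(U_1)+Q_2(U_2)=v+o_p(1)$. Stop it before the first increment exceeding $1$ in absolute value. The martingale central limit theorem [11, Theorem 3.2] then gives $h(U)/\sqrt v\to_dN(0,1)$. Hence
$$\frac{\hat F_n(t^0)-F_0(t^0)}{s_n}=\frac{h(0)}{\sqrt v}\to_dN(0,1).$$

*The estimated norming.* In local coordinates, the square defining $S_n(t^0)$ is $B=[0,L^{-1/4}]^2$. On $B$, the rescaled $F_0$ is within $O(L^{-1/2})$ of an affine function. By Proposition 6.1, $|\nu|(B)=o_p(1)$, so uniformly on $B$,
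$$h(x)=h(x_1,0)+h(0,x_2)-h(0)+o_p(1).$$

Expand $h(\cdot,0)$ in Haar functions on the dyadic interval $[0,L^{-1/4}]$. By Parseval's identity and Lemmas 6.2 and 7.1, its variance over this interval is $v_1+o_p(1)$. The components of a normalized linear function decrease geometrically with the Haar level. So (6.3) and (6.5) show that its covariance with $h(\cdot,0)$ is $o_p(1)$. The same statements hold for $h(0,\cdot)$, with $v_2$.

Thus $S_n^2(t^0)=b^4(v+o_p(1))$, which completes the proof. Corollary 3.1 follows at once. $\square$

## 8. Some open problems

Questions:

1. Does $n^{1/3}s_n/\sqrt{\log n}$ converge at every interior point? Scaling suggests a universal multiple of $\{a(t^0)/\omega(t^0)\}^{1/3}$, with $\omega$ as in (6.10).
2. Can (A2) be dropped? It is used only to obtain (5.2) and (5.4), and to describe the conditional laws in Section 5.
3. Does Theorem 3.1 hold without boundary inspections? The uniform bound in Lemma 4.2, and Lemma 4.3(i), would need substitutes.
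4. What happens at a prescribed point in three or more dimensions? There the translations allowed by the method of Section 5 are shorter than the sides of the nearly cubical boxes.

## References

[1] M. Banerjee and J.A. Wellner. Likelihood ratio tests for monotone functions. *Annals of Statistics*, 29:1699–1731, 2001.

[2] N. Castelle. Improvement of two Hungarian bivariate theorems. Preprint, arXiv:math/0412546, 2004.

[3] N. Castelle and F. Laurent-Bonvalot. Strong approximations of bivariate uniform empirical processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 34:425–480, 1998.

[4] B. Dembin, D. Elboim, D. Hadas and R. Peled. Minimal surfaces in random environment. arXiv:2401.06768, 2024.

[5] H. Deng, Q. Han and C.-H. Zhang. Confidence intervals for multiple isotonic regression and other monotone models. *Annals of Statistics*, 49:2021–2052, 2021.

[6] D.L. Donoho and I.M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26:879–921, 1998.

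[7] B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 49:769–792, 2021.

[8] F. Gao and J.A. Wellner. Global rates of convergence of the MLE for multivariate interval censoring. *Electronic Journal of Statistics*, 7:364–380, 2013.

[9] P. Groeneboom. The bivariate current status model. *Electronic Journal of Statistics*, 7:1783–1805, 2013.

[10] P. Groeneboom and J.A. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, Basel, 1992.

[11] P. Hall and C.C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, New York, 1980.

[12] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32:111–131, 1975.

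[13] C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics*, 79:181–188, 1981.

[14] R. Salem and A. Zygmund. On lacunary trigonometric series. *Proceedings of the National Academy of Sciences*, 33:333–338, 1947.

[15] S. Song. *Estimation with bivariate interval-censored data*. PhD thesis, University of Washington, 2001.

[16] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[17] G. Tusnády. A remark on the approximation of the sample DF in the multidimensional case. *Periodica Mathematica Hungarica*, 8:53–55, 1977.

[18] M. van der Laan. Higher order spline highly adaptive lasso estimators of functional parameters: pointwise asymptotic normality and uniform convergence rates. arXiv:2301.13354, 2023.

[19] J.A. Wellner. Gaussian white noise models: some results for monotone functions. In *Crossing Boundaries: Statistical Essays in Honor of Jack Hall*, IMS Lecture Notes–Monograph Series 43, pages 87–104, 2003.
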